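\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\one}{\underline{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Job-Conserving Local Voting Under Delays:
A Majority Condition and a Sharp Step Size Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The averaged model of the local voting protocol reaches consensus under a
step size condition that does not involve the measurement delays. When the
protocol balances load, however, the jobs that an agent takes must leave the
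queue of its neighbor. This paper studies the linear protocol in which they
do.

We prove that conservation of jobs destroys the independence of delays unless
a root of the network has at least half of the total productivity. If there
is no such agent, then for all weights and every step size some constant
delays cause exponential instability. If a root has more than half, suitable
weights and a small step size make the averaged model stable for all bounded
delays.

We then obtain a step size condition that guarantees stability of the
averaged model on every connected network and uses only local weights,
productivities and mean delays. Its constant,
$\min_{\theta>0}\theta/(1-\cos\theta)=1.3800\ldots$, cannot be increased,
even for identical agents. For a batch of jobs with independent noise, random
weights and random delays, a strengthened form of the condition gives a bound
on the asymptotic mean square imbalance per unit link weight. The bound has
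no explicit dependence on the number of agents.
\end{abstract}

\section{Introduction}

Consensus protocols are widely used to spread work over multiprocessor,
production and communication networks. One reason is their tolerance of
delays. If each agent compares the delayed states of its neighbors with its
own current state, bounded delays do not prevent agreement
\cite{TBA,Moreau}. Amelina, Fradkov, Jiang and Vergados \cite{AFJV} studied
such a rule, the local voting protocol, with a nonvanishing step size, noise,
random links and random delays. Their averaged model reaches consensus if the
graph has a spanning tree and $\alpha<1/d_{\max}$, where $d_{\max}$ is the
largest weighted in-degree \cite[Theorem~5]{AFJV}. The delays do not enter
this condition.

In the application to load balancing, \cite[Section~IV]{AFJV} assumes that
the controls sum to zero, since redistribution neither creates nor destroys
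jobs. The protocol itself does not have this property. For two identical
agents with unit weights and a common delay $d$, the controls sum to
$\alpha(x^1_{t-d}+x^2_{t-d}-x^1_t-x^2_t)$. The direct way to enforce the
assumption is to subtract from each queue the jobs that other agents take
from it.

{\em This paper asks how much delay local voting tolerates once every job
taken by an agent is removed from its neighbor.}

In the literature, the delay-independent results
\cite{TBA,Moreau,Atay,Naderi} concern protocols in which an observed agent is
not affected by being observed. The quantity preserved by these protocols
includes past states \cite{Atay,Naderi}. The current sum is preserved on
undirected graphs if both ends of a link use the same delayed difference. The
margin for constant delays is then $\pi/(2\lambda_n)$, where $\lambda_n$ is
the largest Laplacian eigenvalue \cite{OSM,Bliman}. That analysis relies on a
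symmetry which the present model does not have.

For load balancing, the model without delays is the diffusion scheme of
Cybenko \cite{Cybenko}. The closest work with delays is that of Abdallah,
Birdwell, Chiasson and coauthors \cite{Abdallah,Chiasson}. They showed that
delays limit the admissible gain in a cluster whose nodes compare their loads
with a delayed network average. Other kinds of algorithm tolerate all bounded
delays. Examples are the nonlinear scheme of \cite[Section~7.4]{BT}, in which
agents only send work, and ratio consensus \cite{HC}. Our instability result
does not apply to them. We are not aware of earlier work that determines, for
job-conserving local voting on general networks, when delays can be ignored
or what the best step size bound is.

The contributions are as follows. First, we show that the protocol can be
stable for all delays only if a root of the network has at least half of the
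total productivity. More than half is sufficient for a suitable choice of
weights. In particular, every connected network of three or more identical
agents can be destabilized by delays, at every step size. Second, we give a
local stability condition in terms of the mean delays and prove that its
constant $1.3800\ldots$ is optimal. This constant is smaller than the value
$\pi/2$ suggested by a single link. Third, under a stronger step size
condition, we bound the mean square imbalance of the stochastic system. As in
\cite{AFJV}, the queue model is linear: transfers are instantaneous and
queues are not truncated at zero.

Several tools are borrowed. Treating the delay factors as independent complex
variables is classical \cite{HIT}, and our passage back to actual delays uses
the large-delay scaling of \cite{LWY}. The trade between link delays and time
shifts of the agents appears in \cite{Lucken}. Local conditions on the
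product of gain and delay, and their proof in the frequency domain, are known
from congestion control \cite{JT,Vinnicombe}.

Section~II describes the model and its characteristic equation. Section~III
states the stability results. Section~IV treats the stochastic load balancing
system and gives examples. Section~V concludes.

\section{Preliminaries}

\subsection{Concepts of Graph Theory}

Let $N=\{1,\ldots,n\}$, $n\ge2$, be the set of agents, and let $E$ be a set
of directed links without loops. A link $e=(i,j)$ means that $i$
\textit{polls} $j$, that is, $i$ observes the load of $j$. (In \cite{AFJV}
this link is written $(j,i)$.) In a formula involving a link $e$, the letters
$i,j$ denote its ends. The graph is always assumed to be \textit{connected}
when directions are ignored.

An agent is a \textit{root} if it can be reached from every agent along
directed links. Equivalently, it is the root of a \textit{spanning tree} in
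which every other agent polls its parent. The Laplacian of a digraph with
positive weights has rank $n-1$ if a root exists, and smaller rank otherwise
\cite{RB}.

Let $\ee_1,\ldots,\ee_n$ be the standard basis and $\one$ a vector of ones.
For a flow $u=(u_e)_{e\in E}$ put
\[
\dv u=\sum_e u_e(\ee_i-\ee_j).
\]
By connectivity, every vector with zero sum is a divergence. If $u\ge0$ and
$\dv u=0$, then every link in the support of $u$ lies on a simple directed
cycle within the support.

Agent and link indices are superscripts for quantities that depend on time,
and subscripts otherwise. The main notation is collected below.

\begin{center}
\begin{tabular}{|l|l|}
\hline
$p_i>0$, $P$ & productivity of agent $i$, $P={\rm diag}(p_i)$\\
$q^i_t$, $x^i_t=q^i_t/p_i$ & queue length and load of agent $i$\\
$\alpha>0$ & step size\\
$b^e_t$, $b_e$ & weight of link $e$ and its mean\\
$d^e_t$, $m_e$, $\bar d$ & delay of link $e$, its mean, maximal delay\\
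$\pi^e_k$ & probability that $d^e_t=k$\\
$\Delta$ & $\max_k p_k^{-1}\sum_{e\ni k}b_e$, sum over links entering or leaving $k$\\
$D$ & $\max_j p_j^{-1}\sum_{e=(i,j)}b_em_e$, sum over links that poll $j$\\
$H$ & $\{x\in\mathbb C^n:\sum_kp_kx_k=0\}$\\
$\|x\|_P^2$, $Q(x)$ & $\sum_kp_k|x_k|^2$ and $\sum_eb_e|x_i-x_j|^2$\\
\hline
\end{tabular}
\end{center}

\subsection{Problem Statement}

\subsubsection{The network model}
At time $t$, agent $i$ measures its own load and the loads of the agents that
it polls:
\[
y^{i,i}_t=x^i_t+w^{i,i}_t,\qquad
y^{i,j}_t=x^j_{t-d^e_t}+w^{i,j}_t,\quad e=(i,j)\in E .
\]
Here the $w$'s are noises and $d^e_t\in\{0,\ldots,\bar d\}$.

\subsubsection{The job-conserving protocol}
Local voting tells agent $i$ to take
\[
u^e_t=\alpha b^e_t\,(y^{i,j}_t-y^{i,i}_t)
\]
jobs from agent $j$. A negative amount is a transfer from $i$ to $j$. Our
weight equals the weight of \cite{AFJV} multiplied by $p_i$. We charge each
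transfer to both queues:
\begin{equation}\label{model}
q^k_{t+1}=q^k_t-p_k+\sum_{e=(k,j)}u^e_t-\sum_{e=(i,k)}u^e_t,\qquad k\in N.
\end{equation}
Without the last sum, this is the closed loop of \cite{AFJV} with no new
arrivals. With it, the redistribution terms sum to zero at every step.

\subsubsection{Stability concepts}
Replacing the random terms by their means and dropping the constant service
term gives the \textit{averaged model}
\begin{equation}\label{avg}
P(X_{t+1}-X_t)=\alpha\sum_eb_e(\ee_i-\ee_j)
\Big(\sum_{k=0}^{\bar d}\pi^e_kX^j_{t-k}-X^i_t\Big).
\end{equation}

\begin{definition}
The averaged model is \textit{stable} if every solution converges
exponentially to a multiple of $\one$. It is \textit{unstable} if some
solution satisfies $\limsup_t Q(X_t)^{1/t}>1$.
\end{definition}

In the stable case the common limit is $\sum_kp_kX^k_0/\sum_kp_k$, which is
the optimally balanced load.

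\subsection{Preliminary Results}

For $z\in\mathbb C^E$ put
\[
\LL(z)=\sum_eb_e(\ee_i-\ee_j)(\ee_i-z_e\ee_j)^{\rm T}.
\]
The matrix $P^{-1}\LL(z)$ maps $\mathbb C^n$ into $H$. Define
\[
F(s,z)=\det\big((sI+P^{-1}\LL(z))|_H\big).
\]
This polynomial is monic in $s$. It vanishes exactly when some nonzero
$x\in H$ satisfies
\begin{equation}\label{mode}
sPx=\dv u,\qquad u_e=b_e(z_ex_j-x_i).
\end{equation}
Let $\phi_e(\zeta)=\sum_k\pi^e_k\zeta^{-k}$ and
$\chi(\zeta)=F((\zeta-1)/\alpha,\phi(\zeta))$.

\begin{Lemma}\label{char}
We have $\chi(1)=F(0,\one)\ne0$. If $\chi$ has no zero with $|\zeta|\ge1$,
the averaged model is stable. If it has a zero with $|\zeta|>1$, the model is
unstable.
\end{Lemma}

\begin{IEEEproof}
The matrix $\LL(\one)$ is the Laplacian of a connected undirected graph. Its
kernel is spanned by $\one\notin H$, so $F(0,\one)\neq0$. The characteristic
matrix of \eqref{avg} is
\[
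M(\zeta)=(\zeta-1)P+\alpha\LL(\phi(\zeta)),
\]
and $\det M(\zeta)=\alpha^{n-1}\det P\,(\zeta-1)\chi(\zeta)$. Thus $1$ is a
simple characteristic root, and it corresponds to the constant solution
$\one$. This gives the statement on stability. A zero with $|\zeta|>1$ gives
a solution $\zeta^tx$ with $0\neq x\in H$. Since $Q(x)>0$, its real or
imaginary part shows instability.
\end{IEEEproof}

\section{Main Results}

The proofs of the theorems are given in the Appendices.

\subsection{Main Assumptions}

{\bf A1}. The graph is connected, the productivities are constant, and
$b_e>0$ for all $e\in E$.

{\bf A2}. The weights satisfy $b^e_t\ge0$ and
$\EE(b^e_t)^2\le\rho\,b_e^2$ for a constant $\rho\ge1$. A zero weight
represents a link that is temporarily absent. The noises are centered and
have variance at most $\sigma_w^2$. All weights, delays and noises are
mutually independent, and their laws do not depend on $t$. The initial
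history $x_{-\bar d},\ldots,x_0$ is deterministic.

Under {\bf A2}, the mean difference of two solutions of \eqref{model} obeys
\eqref{avg}. If the averaged model is unstable, the mean square imbalance of
\eqref{model} is therefore unbounded for some initial history.

\subsection{The Case of Arbitrary Delays}

\begin{Theorem}\label{T1}
Let the connected graph and the productivities be given.

(a) Suppose that no root $k$ has $p_k\ge\frac12\sum_ip_i$. (This includes
graphs without a root.) {\bf Then} for all positive weights and every
$\alpha>0$ there are constant integer delays $(d_e)_{e\in E}$ for which the
averaged model is unstable. For all sufficiently small $\alpha$ they can be
chosen with $d_e\le C/\alpha$, where $C$ does not depend on $\alpha$.

(b) Suppose that some root $k$ has $p_k>\frac12\sum_ip_i$. {\bf Then} there
are positive weights and $\alpha_0>0$ such that the averaged model is stable
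for every $\alpha\le\alpha_0$, every $\bar d$ and all delay distributions.
\end{Theorem}

The threshold $\frac12$ comes from the polygon inequality. If every agent has
less than half of the productivity, there are unit complex numbers $v_k$ with
$\sum_kp_kv_k=0$. Loads that oscillate slowly with phases $v_k$ then keep the
number of jobs constant. If each delay equals the phase lag along its link,
every agent measures perfect balance, so the protocol does not oppose the
oscillation. The proof turns this wave into a growing solution.

Theorem~\ref{T1}(a) allows the two directions between a pair of agents to
have different delays, and this cannot be dropped. Suppose that every link
has a reverse link with the same mean weight and delay law, and that
$\alpha\Delta<1$. Each such pair contributes
$b_e(1+z_e)(\ee_i-\ee_j)(\ee_i-\ee_j)^{\rm T}$ to $\LL(z)$. If
$M(\zeta)x=0$ with $x\neq0$ and $|\zeta|\ge1$, then $x^*M(\zeta)x=0$ gives
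$|\zeta-1+\lambda|\le\lambda$, where
$\lambda=\alpha Q(x)/(2\|x\|_P^2)\le\alpha\Delta<1$. Hence $\zeta=1$, and the
model is stable.

\subsection{The Case of Known Mean Delays}

Define
\[
\kappa=\min_{\theta>0}\frac{\theta}{1-\cos\theta}=1.3800\ldots
\]
The minimum is attained at $\theta_*=2.331\ldots\in(\pi/2,\pi)$.

\begin{Theorem}\label{T2}
If {\bf A1} holds and
\begin{equation}\label{step}
\sqrt{\alpha D/\kappa}+\alpha\Delta<1,
\end{equation}
{\bf then} the averaged model is stable. In particular, it is stable if
$\alpha\le(D/\kappa+2\Delta)^{-1}$.
\end{Theorem}

No spanning tree is needed, and the delays enter only through their means.
For long delays and small steps, \eqref{step} approaches the condition
$\alpha D<\kappa$. The next theorem shows that this is the best condition of
its form.

\begin{Theorem}\label{T3}
For every $\kappa'>\kappa$ there is a network that satisfies {\bf A1}, has
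all $p_i=1$, and has the following property. For every sufficiently small
$\alpha$, some constant delay, common to all links and satisfying
$\alpha D\le\kappa'$, makes the averaged model unstable. Hence $\kappa$
cannot be replaced by a larger number in \eqref{step}.
\end{Theorem}

Since $D\le\Delta\bar d$, Theorems~\ref{T1} and~\ref{T2} have the following
consequence.

\begin{Corollary}
Fix a weighted network as in Theorem~\ref{T1}(a). Let $\bar d(\alpha)$ be the
largest $\bar d$ such that the averaged model is stable for all delay
distributions on $\{0,\ldots,\bar d\}$. Then there are $c,C>0$ such that
$c/\alpha\le\bar d(\alpha)\le C/\alpha$ for all sufficiently small $\alpha$.
\end{Corollary}

\section{The Load Balancing Problem}

\subsection{Control and Analysis}

We return to the stochastic system \eqref{model}. Since jobs are conserved,
the balanced load
\[
x^\star_t=\frac{\sum_kq^k_t}{\sum_kp_k}=x_0^\star-t
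\]
is not affected by the noise.

\begin{Theorem}\label{T4}
Let {\bf A1} and {\bf A2} hold. Suppose that, for some $\delta\in(0,1]$,
\[
\alpha D\le(1-\delta)\kappa,\qquad
\gamma:=500\,\rho\,\alpha\Delta/\delta^2\le1 .
\]
{\bf Then} every solution of \eqref{model} satisfies
\begin{equation}\label{ms}
\limsup_{t\to\infty}\sum_eb_e\,\EE(x^i_t-x^j_t)^2
\le\sum_eb_e\Big[m_e^2+\gamma\big(\sigma_w^2+\EE(d^e_0)^2\big)\Big].
\end{equation}
\end{Theorem}

The constant $500$ has not been optimized. The term $m_e^2$ appears because a
reading of age $d$ ignores the $d$ units of load served since it was taken.

Let $\lambda_2$ be the least positive eigenvalue of $P^{-1}\LL(\one)$. Then
$\|x_t-x^\star_t\one\|_P^2\le Q(x_t)/\lambda_2$. Thus \eqref{ms} gives
asymptotic mean square $\varepsilon$-consensus about the balanced load, where
$\varepsilon$ is the right side of \eqref{ms} divided by
$\lambda_2\min_kp_k$.

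\subsection{Examples}

\subsubsection{The weights of \cite{AFJV}}
For permanent links, the weights proposed there correspond to $b_e=p_j$. Then
$D$ is the largest sum of mean delays over the links that poll one agent. It
does not depend on the productivities.

\subsubsection{A single link}
Let agent $1$ poll agent $2$, with $b_e=p_2$ and $a=p_2/p_1<1$. Then
$F(s,z)=s+a+z$ and $D=d$. As $\alpha\to0$ with $\alpha d\to\tau$, the
characteristic equation becomes $s+a+e^{-s\tau}=0$. Its stability limit is
$\tau=\arccos(-a)/\sqrt{1-a^2}$ \cite{Hayes}, which decreases to $\pi/2$ as
$a\to0$.

\subsubsection{A hierarchy}
Let identical agents form a complete tree with four children per inner node,
and let each child poll its parent with the same weight. Appendix~C shows
that a sufficiently deep tree, with a small step size, is unstable for a
common delay with $\alpha D<1.3805$. This simple network is therefore almost
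extremal.

\section{Conclusion}

Charging each transfer to both queues changes the way local voting responds
to delays. Unless a root has at least half of the productivity, no step size
is safe for all delays. On every connected network, condition \eqref{step}
guarantees stability of the averaged model, and its constant is optimal. With
a margin in the delay condition and sufficiently small $\rho\alpha\Delta$,
the stochastic system achieves approximate balance. Theorem~\ref{T1} does not
decide the case in which a root has exactly half of the productivity. Empty
queues and jobs in transit are outside the model considered here.

\appendices

\section{Proof of Theorem \ref{T1}}

Let $\mathbb D^E=\{z:|z_e|<1\text{ for all }e\}$. Part (a) follows from two
propositions.

\begin{Proposition}\label{P1}
Under the hypothesis of Theorem~\ref{T1}(a), $F(s,z)=0$ for some
$z\in\mathbb D^E$ and some $s$ with $\re s>0$.
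\end{Proposition}

\begin{IEEEproof}
\textit{Step 1: three special cases.}
It is enough to find $z^0\in\mathbb D^E$ with $F(0,z^0)=0$. Indeed,
$F(0,\cdot)$ is not identically zero on the complex line through $z^0$ and
$\one$. By Hurwitz's theorem, $F(s,\cdot)$ then has a zero near $z^0$ for
small $s>0$.

(i) \textit{There is no root.} The matrix $\LL(0)$ is the transposed
Laplacian of the digraph. Its kernel has dimension at least two and so meets
$H$ nontrivially. Take $z^0=0$.

(ii) \textit{$n=2$.} The hypothesis forces a single link $(1,2)$ with
$p_1>p_2$, up to numbering. Take $z^0=-p_2/p_1$ and $x=(z^0,1)$.

(iii) \textit{$n\ge3$, and the only links at some agent $j$ are $(j,k)$ and
$(k,j)$, with equal weights $b$.} Delete $j$. The remaining network is
connected, and its matrix $\LL'(z)$ has zero column sums. The principal minor
of $\LL'(z)$ omitting $k$ is nonzero at $z=\one$. Wherever it is nonzero,
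$\LL'(z)$ has a unique null vector $x(z)$ with $x_k=1$.

Consider the rational function $R(z)=\sum_{l\ne j}p_lx_l(z)$. For $v$ near
$\one$, the choice $z_{(l,l')}=v_l/v_{l'}$ gives $x(z)=v/v_k$. Since at least
two agents remain, $R$ is not constant. By the open mapping theorem, it takes
a nonreal value at some point with all $|z_e|<1$. Fix this point and put
$x_j=-R(z)/p_j$, so that $x\in H$. The net flow from $k$ to $j$ in
\eqref{mode} is
\[
b\big[(1+z_{(j,k)})-(1+z_{(k,j)})x_j\big].
\]
It vanishes for $z_{(j,k)}=-1+\epsilon\sqrt{x_j}$ and
$z_{(k,j)}=-1+\epsilon/\sqrt{x_j}$, where $\re\sqrt{x_j}>0$. For small
$\epsilon>0$ both numbers lie in the open unit disc. Thus \eqref{mode} holds
with $s=0$.

From now on we assume that none of (i)--(iii) occurs.

\textit{Step 2: amplitudes.}
We choose $r_k>0$ such that
\begin{equation}\label{amp}
r_i\le r_j\ \text{ for all }(i,j)\in E,\qquad
\ell_k:=p_kr_k<\tfrac12\sum_l\ell_l\ \text{ for all }k.
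\end{equation}
If every agent has less than half of the productivity, take $r=\one$.
Otherwise some agent $k$ has at least half, and it is not a root. Let $S\ne N$
consist of $k$ and the agents from which $k$ can be reached. Put $r=\beta$ on
$S$ and $r=1$ elsewhere. No link enters $S$ from outside, so the first
condition holds for $\beta\le1$. The share $\ell_k/\sum_l\ell_l$ increases
strictly with $\beta$ and equals $\frac12$ at some $\beta_0\in(0,1]$. At
$\beta_0$ all other shares are below $\frac12$, because $n\ge3$. Take $\beta$
slightly below $\beta_0$.

\textit{Step 3: phases.}
Among all spanning trees, with any root, choose one with the fewest leaves
(agents without children). Number the agents in depth-first preorder. Then
$1$ is the root, and the subtree of each agent $m$ is an interval
$\{m,\ldots,m'\}$.

Positive numbers, each smaller than the sum of the others, are the side
lengths of a convex polygon inscribed in a circle, in any prescribed order
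\cite{Pinelis}. By \eqref{amp} there is therefore a strictly convex polygon
whose sides, in counterclockwise order, are $\ell_1v_1,\ldots,\ell_nv_n$ with
$|v_k|=1$. In particular, $\sum_k\ell_kv_k=0$. Every vertex that is not an
end of side $m$ lies strictly to the left of that side. Hence, for $m\ge2$,
\begin{equation}\label{chord}
A_m:=\im\Big(\bar v_m\sum_{k=m}^{m'}\ell_kv_k\Big)\ge0,
\quad\text{with equality only if $m$ is a leaf.}
\end{equation}

Parallel sides of a strictly convex polygon have opposite directions, and no
three sides are parallel. If $n\ne4$, we may assume that no two are parallel.
This is clear for $n=3$. For $n\ge5$, given a parallel pair, there are two
other sides that are not parallel to each other. Rotate one member of the
pair slightly, and close the polygon again by rotating those two sides. This
is possible by the implicit function theorem. A small change of this kind
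preserves strict convexity and creates no new parallel pair, so we can repeat
it until no pair is left.

\textit{Step 4: a system of linear inequalities.}
We claim that there are $U\in\mathbb C^E$ and $\xi\in\mathbb R^n$ with
\begin{equation}\label{lp}
(\dv U)_k=\ii\,\ell_kv_k\ \ (k\in N),\qquad
g_e:=\frac{\re(\bar v_iU_e)}{b_er_i}+\xi_i-\xi_j<0\ \ (e\in E).
\end{equation}
Suppose not. As $(U,\xi)$ ranges over the solutions of the equations in
\eqref{lp}, the vectors $g$ form a nonempty affine subspace that misses the
open negative orthant. By separation, there is a nonzero $\lambda\ge0$ with
$\sum_e\lambda_eg_e\ge0$ on this subspace.

Varying $\xi$ shows that $\dv\lambda=0$. Put $c_e=\lambda_e/(b_er_i)$.
Varying $U$ shows that the vector $(c_ev_i)_e$ is orthogonal to the kernel of
$\dv$. So there is $h\in\mathbb C^n$ with $h_1=0$ and
\begin{equation}\label{grad}
c_ev_i=h_i-h_j\qquad\text{for all }e=(i,j).
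\end{equation}
Let $a_m$ be the value of $c_e$ on the link from $m$ to its parent, and put
$a_1=0$. Then $h_k$ is the sum of $a_mv_m$ over $k$ and its ancestors.
Therefore
\[
0\le\sum_e\lambda_eg_e=\re\sum_k\bar h_k(\dv U)_k
=-\im\sum_k\bar h_k\ell_kv_k=-\sum_{m\ge2}a_mA_m .
\]
By \eqref{chord}, the set $Z=\{m:a_m>0\}$ consists of leaves, and so
$h_k=a_kv_k$ for all $k$. Now \eqref{grad} reads $(c_e-a_i)v_i=-a_jv_j$. This
has two consequences:
\begin{itemize}
\item if $(i,j)\in E$ and $j\in Z$, then $v_i=-v_j$;
\item $c_e=a_i+a_j$ for every link, so the support of $\lambda$ consists of
the links with an end in $Z$.
\end{itemize}

Since $\lambda\ne0$, there is some $j\in Z$. The link from $j$ to its parent
is in the support, so $\dv\lambda=0$ implies that some link enters $j$. Any
such link comes from the unique agent $k$ with $v_k=-v_j$. The polygon thus
has parallel sides, and $n=4$.

Every link leaving $j$ lies on a simple directed cycle in the support. This
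cycle contains $(k,j)$, and $\sum c_ev_i=0$ along it by \eqref{grad}. It
cannot have length three, because the direction of its third agent is not
parallel to $v_j$. If it had length four, the graph would have a spanning
tree with one leaf. By the choice of the tree we would have $Z=\{j\}$, and
two links of the cycle would be outside the support. So the cycle has length
two.

The only links at $j$ are therefore $(j,k)$ and $(k,j)$. They have the same
$c_e$, and they have the same $\lambda_e$ because $\dv\lambda=0$. Also
$r_j=r_k$ by \eqref{amp}. Hence their weights are equal. This is the excluded
case (iii), and \eqref{lp} is proved.

\textit{Step 5: construction of the zero.}
The numbers $v_k$ span $\mathbb C$ over $\mathbb R$. Choose
$\eta\in\mathbb R^n$ with $\sum_k\ell_kv_k(\xi_k+\ii\eta_k)=0$. For small
$\epsilon>0$ put
\[
x_k=r_kv_k\big(1+\epsilon(\xi_k+\ii\eta_k)\big),\qquad
s=\ii\epsilon+\epsilon^2 .
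\]
Then $x\in H$. The vector $sPx-\epsilon\dv U$ is $O(\epsilon^2)$ and has zero
sum. So there is a flow $u=\epsilon U+O(\epsilon^2)$ with $\dv u=sPx$. Define
$z_e=(x_i+u_e/b_e)/x_j$. Then \eqref{mode} holds, and
\[
|z_e|=\frac{r_i}{r_j}\big(1+\epsilon g_e+O(\epsilon^2)\big)<1
\]
by \eqref{amp} and \eqref{lp}.
\end{IEEEproof}

\begin{Proposition}\label{P2}
Let $G(\zeta,z)$ be a polynomial that is monic in $\zeta$, and let
$G(\zeta_0,z^0)=0$ with $z^0\in\mathbb D^E$.

(a) If $|\zeta_0|>1$, there are positive integers $d_e$ such that
$G(\zeta,(\zeta^{-d_e})_e)$ has a zero with $|\zeta|>1$.

(b) If $\re\zeta_0>0$, there are real $\tau_e>0$ such that
$G(\zeta,(e^{-\zeta\tau_e})_e)$ has a zero with $\re\zeta>0$.
\end{Proposition}

\begin{IEEEproof}
(a) If $G(\cdot,0)$ has a zero with $|\zeta|>1$, take all $d_e$ large and
apply Hurwitz's theorem. Assume that it has none.

The zeros of $G(\cdot,z)$ depend continuously on $z$. After a small
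perturbation we may therefore assume that $z^0=z(\lambda_0)$, where
$0<\lambda_0<1$ and $z_e(\lambda)=e^{\ii\theta_e}\lambda^{k_e}$ with positive
integers $k_e$. Let $G_1(\zeta,\lambda)$ be an irreducible factor of
$G(\zeta,z(\lambda))$ that vanishes at $(\zeta_0,\lambda_0)$. It can be taken
monic in $\zeta$. If $G_1(\zeta',\cdot)\equiv0$ for some $\zeta'$, then
$G_1=\zeta-\zeta_0$ and $G(\zeta_0,0)=0$, which was excluded. By Hurwitz's
theorem, the set
\[
\Omega=\{\zeta:G_1(\zeta,\lambda)=0\text{ for some }|\lambda|<1\}
\]
is therefore open.

The largest modulus of a zero of $G_1(\cdot,\lambda)$ is at most $1$ at
$\lambda=0$ and exceeds $1$ at $\lambda_0$. So $\Omega$ meets the unit
circle, and hence contains an arc of it. On this arc choose $\zeta_1$ that is
not a root of unity and satisfies $G(\zeta_1,0)\ne0$. The entire function
$f(y)=G(\zeta_1,z(e^{-y}))$ is not identically zero, and it has a zero with
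$\re y>0$.

The powers of $\zeta_1$ are dense on the circle. As $\nu\to\infty$ we can
thus choose integers $d_e=k_e\nu+o(\nu)$ with
$\zeta_1^{-d_e}\to e^{\ii\theta_e}$. With $\zeta=\zeta_1e^{y/\nu}$, the
functions $G(\zeta,(\zeta^{-d_e})_e)$ converge to $f(y)$ locally uniformly.
For large $\nu$ they have a zero with $\re y>0$, that is, with $|\zeta|>1$.

(b) Repeat the argument with real parts in place of moduli and the imaginary
axis in place of the unit circle. Choose $\zeta_1\ne0$ on that axis, take
$\tau_e=k_e\nu+O(1)$ with $e^{-\zeta_1\tau_e}=e^{\ii\theta_e}$, and
substitute $\zeta=\zeta_1+y/\nu$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T1}(a)]
Take $(s,z)$ from Proposition~\ref{P1}. For every $\alpha>0$ we have
$|1+\alpha s|>1$. Apply Proposition~\ref{P2}(a) to
$G(\zeta,z)=\alpha^{n-1}F((\zeta-1)/\alpha,z)$, and then Lemma~\ref{char}.

For the bound on the delays, apply Proposition~\ref{P2}(b) to $F$ and put
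$d_e=\lfloor\tau_e/\alpha\rfloor$. As $\alpha\to0$,
\[
\chi(1+\alpha s)=F\big(s,((1+\alpha s)^{-d_e})_e\big)
\to F\big(s,(e^{-s\tau_e})_e\big)
\]
locally uniformly. The limit is not identically zero, since it behaves like
$s^{n-1}$ as $s\to+\infty$. Its zero in the right half-plane therefore
persists for all small $\alpha$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T1}(b)]
Let the given root be agent $1$, and fix a spanning tree rooted at it. Choose
$0<\epsilon\le1/(6n)$ such that
\begin{equation}\label{dom}
p_1>(1-3n\epsilon)^{-n}\sum_{m\ge2}p_m .
\end{equation}
Give the link from $m$ to its parent $\hat m$ the weight
$b_m=\epsilon^{{\rm depth}(m)}$. For the moment, give all other links weight
zero. Put $\alpha_0=\min_kp_k$.

Suppose that $x\in H$ satisfies \eqref{mode} with all $|z_e|\le1$ and
$|1+\alpha_0s|\ge1$. Since $\alpha_0b_m/p_m\le1$, we have
$|sp_m+b_m|\ge b_m$. We show by induction from the leaves that
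$|x_m|\le|x_{\hat m}|/(1-3n\epsilon)$. By the induction hypothesis, each
child $c$ of $m$ has $|x_c|\le2|x_m|$, so the flow on its link satisfies
$|u_c|\le3\epsilon b_m|x_m|$. Equation \eqref{mode} at $m$ reads
\[
b_mz_mx_{\hat m}=(sp_m+b_m)x_m+\sum_cu_c ,
\]
which gives the claim. Together with \eqref{dom} and $x\in H$, the claim
forces $x=0$.

Thus $(I-\alpha_0P^{-1}\LL(z))|_H$ has spectral radius below $1$ on the
compact set $\{z:|z_e|\le1\text{ for all }e\}$. This remains true when the
other links receive sufficiently small positive weights. By convexity of the
unit disc, it also holds for $0<\alpha\le\alpha_0$. Since
$|\phi_e(\zeta)|\le1$ for $|\zeta|\ge1$, Lemma~\ref{char} gives stability for
all delay distributions.
\end{IEEEproof}

\section{Proof of Theorem \ref{T2}}

Put $\mu=\alpha D/\kappa$. For $\zeta=e^{\ii\omega}$ with
$0<|\omega|\le\pi$, let $h=|\sin(\omega/2)|$ and
\[
J(x)=\sum_eb_e|x_j|^2\sum_k\pi^e_k|1-\zeta^{-k}|^2 .
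\]
The definition of $\Delta$ gives
\begin{equation}\label{crude}
Q(x)\le2\Delta\|x\|_P^2,\qquad J(x)\le4\Delta\|x\|_P^2 .
\end{equation}

\begin{Proposition}\label{P3}
For every $x\in\mathbb C^n$,
\begin{equation}\label{high}
|x^*M(\zeta)x|\ge2(h-\alpha\Delta)\|x\|_P^2 .
\end{equation}
If $h+\sqrt\mu<1$, then also
\begin{equation}\label{low}
|x^*M(\zeta)x|\ge\frac{1-h-\sqrt\mu}{\sqrt2}
\big(2h\|x\|_P^2+\alpha Q(x)\big),\qquad
\alpha J(x)\le4h\|x\|_P^2 .
\end{equation}
\end{Proposition}

\begin{IEEEproof}
We have $|\zeta-1|=2h$ and
$|x^*\LL(\phi(\zeta))x|\le\sum_eb_e(|x_i|+|x_j|)^2\le2\Delta\|x\|_P^2$. This
gives \eqref{high}.

For \eqref{low} we may assume $\omega>0$, by conjugation. Put
$a=2h\|x\|_P^2$, $c=\alpha Q(x)$ and $\psi=(\pi+\omega)/4$. Then
$\zeta-1=2he^{2\ii\psi}$, and
\begin{equation}\label{split}
x^*M(\zeta)x=ae^{2\ii\psi}+c
+\alpha\sum_eb_e\overline{(x_i-x_j)}\,(1-\phi_e(\zeta))\,x_j .
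\end{equation}
Multiplying by $e^{-\ii\psi}$ and taking the real part, we obtain
\[
|ae^{2\ii\psi}+c|\ge(a+c)\cos\psi=(a+c)\sqrt{(1-h)/2}.
\]
By the definition of $\kappa$,
$|1-\zeta^{-k}|^2=2(1-\cos k\omega)\le2k\omega/\kappa$. Also
$2h/\omega\ge\cos(\omega/2)\ge1-h$. Hence
\[
\alpha J(x)\le2\omega\mu\|x\|_P^2\le\frac{2\mu a}{1-h}\le2a .
\]
By the Cauchy--Schwarz and Jensen inequalities, the last term of
\eqref{split} has modulus at most
\[
\sqrt{c\,\alpha J(x)}\le(a+c)\sqrt{\frac{\mu}{2(1-h)}} .
\]
It follows that $|x^*M(\zeta)x|\ge(a+c)(1-h-\sqrt\mu)/\sqrt{2(1-h)}$, which
implies \eqref{low}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T2}]
Under \eqref{step}, the matrix $M(\zeta)$ is nonsingular for $|\zeta|=1$,
$\zeta\neq1$. This follows from \eqref{high} if $h>\alpha\Delta$, and from
\eqref{low} otherwise. Since $\chi(1)\ne0$, the function $\chi$ has no zero
on the unit circle.

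Replace each $\phi_e$ by $1-\beta+\beta\phi_e$, where $\beta\in[0,1]$. This
is a delay law with mean $\beta m_e$, so \eqref{step} still holds. The
polynomial $\zeta^{(n-1)\bar d}\chi(\zeta)$ varies continuously with $\beta$,
and its degree and leading coefficient do not change. Its number of zeros
outside the unit disc is therefore constant. At $\beta=0$ the zeros of $\chi$
are the numbers $1-\alpha\lambda$, where $\lambda\in(0,2\Delta]$ is an
eigenvalue of $P^{-1}\LL(\one)$. They lie inside the disc because
$\alpha\Delta<1$. Lemma~\ref{char} now gives stability at $\beta=1$.

Finally, $\alpha\le(D/\kappa+2\Delta)^{-1}$ implies
$\mu\le1-2\alpha\Delta<(1-\alpha\Delta)^2$, and hence \eqref{step}.
\end{IEEEproof}

\section{Proof of Theorem \ref{T3}}

\begin{IEEEproof}
Consider first a chain of $K$ agents in which agent $k$ polls agent $k+1$.
Let $p_k=a^k$ with $0<a<1$, and give the link $(k,k+1)$ the weight $a^{k+1}$.
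For a common delay $d$ we have $D=d$. If all $z_e$ equal $z$, then
\eqref{mode} gives
\[
su_k=z(u_{k+1}-u_k)-a(u_k-u_{k-1}),\quad 1\le k<K,\qquad u_0=u_K=0 .
\]
Conversely, for $s\neq0$, a nonzero solution of this system gives a nonzero
solution $x=s^{-1}P^{-1}\dv u\in H$ of \eqref{mode}. The system is
tridiagonal Toeplitz, so it has a nonzero solution whenever
\begin{equation}\label{toep}
s+a+z+2\sqrt a\,z^{1/2}\cos(\pi/K)=0 .
\end{equation}
Put $d=\lfloor\tau/\alpha\rfloor$ and $z^{1/2}=(1+\alpha s)^{-d/2}$. As
$\alpha\to0$ and $K\to\infty$, the left side of \eqref{toep} converges
locally uniformly to
\[
f(s)=s+(\sqrt a+e^{-s\tau/2})^2 .
\]

Let $\theta\in(\pi/2,\pi)$ and $a=1-\sin\theta$, so that
$\sqrt a=\sin(\theta/2)-\cos(\theta/2)$. With $y=s\tau$, the equation
$f(s)=0$ becomes
\[
\tau=T(y):=-\frac{y}{(\sqrt a+e^{-y/2})^2}.
\]
Since $\sqrt a+e^{-\ii\theta/2}=(1-\ii)\sin(\theta/2)$, we find
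\[
T(\ii\theta)=\frac{\theta}{1-\cos\theta}=:\tau_\theta,\qquad
\re\frac{T'(\ii\theta)}{T(\ii\theta)}
=\frac{\cos(\theta/2)+\sin(\theta/2)}{2\sin(\theta/2)}>0 .
\]
By the inverse function theorem, $f$ has a zero with $\re s>0$ for every
$\tau$ slightly larger than $\tau_\theta$.

Take $\theta=\theta_*$ and such a $\tau\in(\kappa,\kappa')$. By Hurwitz's
theorem, the zero persists when $a$ is replaced by a nearby rational number.
It then persists in \eqref{toep} for a fixed large $K$ and all small
$\alpha$. The chain is unstable by Lemma~\ref{char}, and
$\alpha D\le\tau<\kappa'$.

To obtain unit productivities, choose $C$ such that all the numbers
$n_k=Ca^k$, $1\le k\le K$, are positive integers. Replace agent $k$ by a
layer of $n_k$ agents. Let each of them poll every agent of layer $k+1$ with
weight $1/n_k$. Again $D=d$, and solutions that are constant on layers obey
the equations of the chain. This proves the theorem.
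\end{IEEEproof}

For the tree in Section~IV, rescale $\alpha$ so that the common weight is
$1/4$. Solutions that are constant on levels then obey the chain equations
with $a=1/4$. This corresponds to $\theta=\pi-\arcsin(3/4)$, for which
$\tau_\theta=1.3804\ldots$

\section{Proof of Theorem \ref{T4}}

\begin{IEEEproof}
Put $\epsilon=\alpha\Delta$. The hypotheses give $\epsilon\le\delta/500$ and
$\sqrt\mu\le1-\delta/2$. So \eqref{step} holds, and the averaged model is
stable.

\textit{Step 1: removal of the drift.}
Let $\hat x\in\mathbb R^n$ minimize $\sum_eb_e(\hat x_j-\hat x_i+m_e)^2$, and
put $g_e=b_e\EE(\hat x_j-\hat x_i+d^e_0)^2$. The normal equations and the
Pythagorean theorem give
\begin{equation}\label{ls}
\sum_eb_e(\ee_i-\ee_j)(\hat x_j-\hat x_i+m_e)=0,\quad
Q(\hat x)\le\sum_eb_em_e^2,\quad
\sum_eg_e\le\sum_eb_e\EE(d_0^e)^2 .
\end{equation}
Let $X_t=x_t+t\one-\hat x$ and
\begin{equation}\label{eta}
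\eta^e_t(k)=x^j_{t-k}-x^i_t
=(X^j_{t-k}-X^j_t)+(X^j_t-X^i_t)+(\hat x_j-\hat x_i+k).
\end{equation}
By \eqref{ls}, $X$ satisfies \eqref{avg} with the additional input
$\alpha\sum_e\sqrt{b_e}\,\xi^e_t(\ee_i-\ee_j)$ on the right, where
\begin{equation}\label{xi}
\sqrt{b_e}\,\xi^e_t=
\Big[b^e_t\eta^e_t(d^e_t)-b_e\sum_k\pi^e_k\eta^e_t(k)\Big]
+b^e_t(w^{i,j}_t-w^{i,i}_t).
\end{equation}
By {\bf A2} and induction on $t$, the vectors $\xi_t$ are square integrable
martingale differences. Define
\[
W^e_t(X)=b_e(X^i_t-X^j_t)^2+b_e\sum_k\pi^e_k(X^j_{t-k}-X^j_t)^2 .
\]
The bracketed terms in \eqref{xi} are uncorrelated with each other and with
the noise terms. By \eqref{eta}, the covariance matrix of $\xi_t$ therefore
satisfies
\begin{equation}\label{cov}
C_t\preceq C^w+3\rho\,{\rm diag}\big(\EE W^e_t(X)+g_e\big),
\end{equation}
where the noise covariance $C^w$ does not depend on $t$ and
$\tr C^w\le2\rho\sigma_w^2\sum_eb_e$.

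\textit{Step 2: the impulse response.}
Apply a deterministic input $\xi\in\mathbb R^E$ at time $0$ only, with zero
history. The response has $W^e_t=\xi^{\rm T}R^e_t\xi$ for some positive
semidefinite matrices $R^e_t$. By stability, they decay exponentially.
Parseval's identity gives
\[
\sum_{t,e}\xi^{\rm T}R^e_t\xi
=\frac1{2\pi}\int_{-\pi}^{\pi}\big(Q(x)+J(x)\big)\,d\omega ,
\]
where $x=x(\omega)$ solves
$M(e^{\ii\omega})x=\alpha\sum_e\sqrt{b_e}\,\xi_e(\ee_i-\ee_j)$. Note that
$|x^*Mx|\le\alpha\sqrt{Q(x)}\,\|\xi\|$.

If $h\le2\epsilon$, then $1-h-\sqrt\mu\ge\delta/3$. Put
$Y=2h\|x\|_P^2+\alpha Q(x)$. Then \eqref{low} gives
$\delta Y/(3\sqrt2)\le\sqrt{\alpha Y}\,\|\xi\|$, and so
\[
Q(x)+J(x)\le2Y/\alpha\le36\|\xi\|^2/\delta^2 .
\]
If $h>2\epsilon$, then \eqref{high} and \eqref{crude} give
$h\|x\|_P\le\alpha\sqrt{2\Delta}\,\|\xi\|$, and so
\[
Q(x)+J(x)\le6\Delta\|x\|_P^2\le12\epsilon^2\|\xi\|^2/h^2 .
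\]
Let $\theta=\arcsin2\epsilon$. Then $\theta\le\pi\epsilon$ and
$\cot\theta\le1/(2\epsilon)$. Integration yields
\begin{equation}\label{gain}
\sum_{t,e}R^e_t\preceq
\frac2\pi\Big(\frac{36\,\theta}{\delta^2}+12\epsilon^2\cot\theta\Big)I
\preceq\frac{76\,\epsilon}{\delta^2}I\preceq\frac{\gamma}{6\rho}I .
\end{equation}

\textit{Step 3: the mean square bound.}
The vectors $\xi_t$ are centered and uncorrelated in time, so
\begin{equation}\label{renew}
\EE W^e_t(X)=W^e_t(\EE X)+\sum_{k=1}^t\tr(R^e_kC_{t-k}).
\end{equation}
The mean $\EE X$ solves \eqref{avg}, and hence $W^e_t(\EE X)\to0$. Put
\[
\Sigma=\sum_eb_e\big(\sigma_w^2+\EE(d^e_0)^2\big),\qquad
V_T=\sum_e\max_{0\le t\le T}\EE W^e_t(X).
\]
Combining \eqref{ls} and \eqref{cov}--\eqref{renew}, we obtain
\[
V_T\le\sum_e\sup_{t\ge0}W^e_t(\EE X)+\frac\gamma2(V_T+\Sigma).
\]
Since $\gamma\le1$, the numbers $V_T$ are bounded. Thus
$V=\sum_e\limsup_t\EE W^e_t(X)$ is finite. The matrices $R^e_k$ are summable,
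so we may take the upper limit in \eqref{renew} term by term. This gives
$V\le\frac\gamma2(V+\Sigma)$, and hence $V\le\gamma\Sigma$. Finally,
$\EE(X^i_t-X^j_t)\to0$ for every link, so
\[
\limsup_{t\to\infty}\EE Q(x_t)\le Q(\hat x)+V
\le\sum_eb_em_e^2+\gamma\Sigma ,
\]
which is \eqref{ms}.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{AFJV} N.~Amelina, A.~Fradkov, Y.~Jiang, and D.~J. Vergados,
``Approximate consensus multi-agent control under stochastic environment with
application to load balancing,'' arXiv:1306.3378, 2013.

\bibitem{TBA} J.~N. Tsitsiklis, D.~P. Bertsekas, and M.~Athans, ``Distributed
asynchronous deterministic and stochastic gradient optimization algorithms,''
\emph{IEEE Trans. Autom. Control}, vol.~31, no.~9, 1986.

\bibitem{Moreau} L.~Moreau, ``Stability of continuous-time distributed
consensus algorithms,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2004.

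\bibitem{Atay} F.~M. Atay, ``On the duality between consensus problems and
Markov processes, with application to delay systems,'' arXiv:2512.22554, 2025.

\bibitem{Naderi} S.~Naderi, M.~Blondin, and S.~Roy, ``Consensus in
multi-agent systems with uniform and nonuniform communication delays,''
arXiv:2603.16523, 2026.

\bibitem{OSM} R.~Olfati-Saber and R.~M. Murray, ``Consensus problems in
networks of agents with switching topology and time-delays,'' \emph{IEEE
Trans. Autom. Control}, vol.~49, no.~9, 2004.

\bibitem{Bliman} P.-A. Bliman and G.~Ferrari-Trecate, ``Average consensus
problems in networks of agents with delayed communications,''
\emph{Automatica}, vol.~44, no.~8, 2008.

\bibitem{Cybenko} G.~Cybenko, ``Dynamic load balancing for distributed memory
multiprocessors,'' \emph{J. Parallel Distrib. Comput.}, vol.~7, no.~2, 1989.

\bibitem{Abdallah} C.~T. Abdallah \emph{et al.}, ``A linear time delay model
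for studying load balancing instabilities in parallel computations,''
\emph{Int. J. Systems Science}, vol.~34, 2003.

\bibitem{Chiasson} J.~Chiasson \emph{et al.}, ``The effect of time delays on
the stability of load balancing algorithms for parallel computations,''
\emph{IEEE Trans. Control Syst. Technol.}, vol.~13, no.~6, 2005.

\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and
Distributed Computation: Numerical Methods}. Prentice-Hall, 1989.

\bibitem{HC} C.~N. Hadjicostis and T.~Charalambous, ``Average consensus in
the presence of delays in directed graph topologies,'' \emph{IEEE Trans.
Autom. Control}, vol.~59, no.~3, 2014.

\bibitem{HIT} J.~K. Hale, E.~F. Infante, and F.-S.~P. Tsen, ``Stability in
linear delay equations,'' \emph{J. Math. Anal. Appl.}, vol.~105, 1985.

\bibitem{LWY} M.~Lichtner, M.~Wolfrum, and S.~Yanchuk, ``The spectrum of
delay differential equations with large delay,'' \emph{SIAM J. Math. Anal.},
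vol.~43, no.~2, 2011.

\bibitem{Lucken} L.~L\"ucken, J.~P. Pade, K.~Knauer, and S.~Yanchuk,
``Reduction of interaction delays in networks,'' \emph{EPL}, vol.~103, 10006,
2013.

\bibitem{JT} R.~Johari and D.~K.~H. Tan, ``End-to-end congestion control for
the Internet: Delays and stability,'' \emph{IEEE/ACM Trans. Netw.}, vol.~9,
no.~6, 2001.

\bibitem{Vinnicombe} G.~Vinnicombe, ``On the stability of end-to-end
congestion control for the Internet,'' Univ. of Cambridge, Tech. Rep.
CUED/F-INFENG/TR.398, 2000.

\bibitem{RB} W.~Ren and R.~W. Beard, ``Consensus seeking in multiagent
systems under dynamically changing interaction topologies,'' \emph{IEEE
Trans. Autom. Control}, vol.~50, no.~5, 2005.

\bibitem{Hayes} N.~D. Hayes, ``Roots of the transcendental equation
associated with a certain difference-differential equation,'' \emph{J. London
Math. Soc.}, vol.~25, 1950.

\bibitem{Pinelis} I.~Pinelis, ``Cyclic polygons with given edge lengths:
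Existence and uniqueness,'' \emph{J. Geometry}, vol.~82, 2005.

\end{thebibliography}
\end{document}
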